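\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newcommand\E{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\matW{{\bf W}}
\newcommand\ii{{\rm i}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf\LARGE Spectral analysis of arithmetic coding showing when its eigenvalue series converges}

\bigskip
{\bf\large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
Mahmoud and Rivertz expressed the moments of the arithmetic codeword of $n$ Bernoulli bits through the eigenvalues $p^{k+1}+q^{k+1}$. A general function of the codeword involves all these eigenvalues, and we ask whether the resulting series converges. For a fair coin it is the Euler--Maclaurin series, which usually does not.

We answer the question for memoryless coders on any finite alphabet, fed by independent, identically distributed letters of full support. Suppose one letter has a strictly wider subinterval than the others, of width $\omega$. We find an explicit number $R$, independent of the source, such that the series is exact for every function analytic within distance $\delta$ of $[0,1]$ when $\delta>\omega^nR$. When $\delta<\omega^nR$, its terms are unbounded for some such function. For bits with $p<q$, we have $R=q^2/(q-p)$. The zeros of the eigenpolynomials equidistribute on a circle of radius $R$. If the greatest width is tied, there are functions analytic on arbitrarily large discs whose series has unbounded terms for every $n$. For Bernoulli bits, we determine the size of the eigenpolynomials up to constant factors, uniformly as the bias vanishes.

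\bigskip\noindent
{\bf Keywords:} Arithmetic coding, transfer operator, Bernoulli polynomials, Euler--Maclaurin formula, zeros of polynomials.

\bigskip\noindent
{\bf AMS subject classifications:} Primary: 68P30, 41A58. Secondary: 37C30, 30C15, 60C05.

\section{Arithmetic coding and its eigenvalues}
An arithmetic coder represents a message by a subinterval of $[0,1]$. Each letter $a$ of an alphabet $\{0,\ldots,d-1\}$, with $d\ge2$, has a {\em width} $p_a>0$, and the widths add up to 1. Put
$$S_a(x)=s_a+p_ax,\qquad s_a=p_0+\cdots+p_{a-1}.$$
The message $B_1\ldots B_n$ receives the interval $[X_n,Y_n]$ swept out by
$$Z_n(x):=S_{B_1}\circ\cdots\circ S_{B_n}(x)=(1-x)X_n+xY_n,\qquad 0\le x\le1.$$
The choices $x=0,\frac12,1$ take as codeword the lower end, the middle point and the upper end. The letters are independent, with $\Prob(B_j=a)=w_a>0$, and we do not require $w_a=p_a$. The case $d=2$, $p_0=w_0=q$, $p_1=w_1=p$ is called the {\em Bernoulli coder}.

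Mahmoud and Rivertz~\cite{MR} studied the Bernoulli coder. They showed that the mixed moments of order $m$ of $(X_n,Y_n)$ evolve under a doubly stochastic matrix $\matW_m$ with eigenvalues $p^{k+1}+q^{k+1}$, for $0\le k\le m$. From the principal idempotent they deduced that the codeword is asymptotically uniform for all $p$.

Our purpose is to use all the idempotents at once. They give a formal series
\begin{equation}\label{Eq:series}
\E\big[f(Z_n(x))\big]\overset{?}{=}\sum_{k=0}^\infty\lambda_k^n\,\ell_k(f)\,Q_k(x),
\qquad \lambda_k=\sum_a w_ap_a^k,
\end{equation}
where $Q_k$ is a monic polynomial of degree $k$ and $\ell_k$ is a linear functional, both defined in Section~\ref{Sec:analysis}. For a polynomial $f$ the series terminates and is exact. For which other functions is it exact?

For fair bits, $Q_k$ is the Bernoulli polynomial, of size about $k!/(2\pi)^k$, and (\ref{Eq:series}) is the Euler--Maclaurin series. Since the limit law does not depend on $p$, one might expect the familiar divergence to persist for biased bits. It does not. With any bias, however small, (\ref{Eq:series}) is exact for every real-analytic $f$ once $n$ passes an explicit threshold (Theorems~\ref{Th:converge} and~\ref{Th:sharp}). For a general alphabet, this happens if and only if the widest letter is unique (see also Theorem~\ref{Th:tie}).

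\begin{example}
Take the Bernoulli coder with $p=\frac13$. Then
$$\lambda_1=\tfrac59,\quad\lambda_2=\tfrac13,\quad Q_1(x)=x-\tfrac12,\quad Q_2(x)=x^2-\tfrac23x,\quad R=\tfrac43.$$
The function $\log(1+x)$ is analytic within distance 1 of $[0,1]$, and $qR=\frac89<1$. Hence the series for $\E[\log(1+X_n)]$ is exact for every $n\ge1$. At $p=\frac12$, the same series is a difference of two Stirling series, and it diverges for every $n$.
\end{example}

The ingredients of (\ref{Eq:series}) are known in the theory of piecewise linear maps. The eigenvalues appear in~\cite{MSO}; see~\cite{BKL} for a modern account. The connection with Euler--Maclaurin for equal slopes is in~\cite{AT,Gaspard}. Decompositions for other piecewise linear maps, with polynomial right eigenvectors and fractal left eigenvectors, are constructed in~\cite{TAS}; see also~\cite{AQ}. Related expansions for other digit operators appear in~\cite{Burnol,CHS}. The underlying operator is compact on spaces of analytic functions (see, for instance,~\cite{ASBJ}). This makes (\ref{Eq:series}) an asymptotic expansion as $n\to\infty$, but does not decide its convergence for a fixed $n$.

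When all the widths are equal, the $Q_k$ are Appell polynomials, whose expansions~\cite{BB} and zeros~\cite{BG} are well understood. For unequal widths, the convergence criterion, the radius $R$, the law of the zeros and the estimates of Section~\ref{Sec:Bernoulli} are, to our knowledge, new. Three of our devices are classical: writing an operator as a diagonal one times a compact perturbation of the identity, as in Keldysh's theorem~\cite{GK}; obtaining bases by perturbing the monomials~\cite{Boas}; and treating alternating sums by Mellin transforms~\cite{FS}.

\section{Notation}
We write $\|f\|=\max_{[0,1]}|f|$, and $\ii$ is the imaginary unit. A series of functions has {\em unbounded terms} if the norms $\|\cdot\|$ of its terms are unbounded. It converges {\em geometrically} if the error after $k$ terms is $O(\eta^k)$ in this norm, for some $\eta<1$. The greatest width is $\omega=\max_ap_a$. Note that $\lambda_k$ is of exact order $\omega^k$.

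For $r>0$, let $A_r$ be the Banach algebra of power series $f(z)=\sum_jf_jz^j$ with
$$\|f\|_r:=\sum_j|f_j|\,r^j<\infty.$$
An operator $K$ on $A_r$ has norm $\sup_j\|Kz^j\|_r/r^j$, and it is compact if this ratio tends to 0. We use two standard facts. An injective compact perturbation of an invertible operator is invertible (the Fredholm alternative). A compact perturbation of a Fredholm operator is Fredholm with the same index, and in particular has closed range.

\section{Probabilistic analysis}\label{Sec:analysis}
Conditioning on one letter at a time gives
$$\E\big[f(Z_n(x))\big]=T^nf(x),\qquad Tf:=\sum_aw_a\,f\circ S_a.$$
On monomials, $T$ is triangular with the strictly decreasing diagonal $\lambda_0=1,\lambda_1,\ldots$. So there is a unique monic polynomial $Q_k$ of degree $k$ with $TQ_k=\lambda_kQ_k$.

Let $\mu_k$ be the law of the infinite codeword $\lim_nX_n$ when the source is tilted to emit $a$ with probability $w_ap_a^k/\lambda_k$. Put
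$$\ell_k(f)=\frac1{k!}\int f^{(k)}\,d\mu_k,\qquad M_k(t)=\int e^{ty}\,d\mu_k(y).$$
The following lemma is essentially known (cf.~\cite{TAS}).

\begin{lemma}\label{Lm:dual}
For $f\in C^k[0,1]$, we have $\ell_k(Tf)=\lambda_k\ell_k(f)$. Moreover, $\ell_k(Q_j)=\delta_{jk}$, and (\ref{Eq:series}) is exact for polynomials.
\end{lemma}
\begin{proof}
We have $(Tf)^{(k)}=\sum_aw_ap_a^k\,f^{(k)}\circ S_a$. Integrating against $\mu_k$ gives $\lambda_k\int f^{(k)}d\mu_k$, as is seen by conditioning on the first letter of the tilted source. Thus $(\lambda_j-\lambda_k)\ell_k(Q_j)=0$, while $\ell_k(Q_k)=1$ because $Q_k$ is monic. The last assertion follows by linearity.
\end{proof}

In the Bernstein basis $\binom mjx^j(1-x)^{m-j}$, the polynomial $((1-x)X+xY)^m$ has coordinates $X^{m-j}Y^j$. The operator $T$ performs one step of the coder on $[X,Y]$ and averages. For the Bernoulli coder, $\matW_m$ is therefore the matrix of $T$ in this basis, and its idempotents are the maps $f\mapsto\ell_k(f)Q_k$, for $k\le m$.

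Let $\mu_\infty$ be the law of the infinite codeword when only letters of width $\omega$ are emitted, with probabilities proportional to $w_a$.

\begin{lemma}\label{Lm:coupling}
There are constants $C$ and $\theta<1$ such that, for every $k$ and every $L$-Lipschitz function $f$ on $[0,1]$,
$$\Big|\int f\,d\mu_k-\int f\,d\mu_\infty\Big|\le CL\theta^k.$$
\end{lemma}
\begin{proof}
The two letter distributions differ by $O(\theta^k)$ in total variation, for some $\theta<1$. Couple the two messages letter by letter. If they first disagree at position $j$, the codewords differ by at most $\omega^{j-1}$. Their expected distance is thus $O(\theta^k\sum_j\omega^{j-1})$.
\end{proof}

\section{Coders with a unique widest letter}
In this section exactly one letter, denoted by $*$, has width $\omega$. Let $c$ be the fixed point of $S_*$. For $a\ne*$, put
$$\rho_a=\frac{p_a}\omega<1,\qquad\gamma_a=\frac{w_a}{w_*},\qquad b_a=S_a(c)-c,\qquad\zeta_a=\frac{b_a}{1-\rho_a}.$$
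The graphs of $S_a$ and $S_*$, extended to the whole line, cross at height $c+\zeta_a$. The critical radius is
$$R:=\max_{a\ne*}|\zeta_a|.$$
It depends on the widths and their order, but not on the source. The fixed point of $S_a$ is at distance $|b_a|/(1-p_a)$ from $c$. Since $p_a<\rho_a$, and 0 and 1 are the fixed points of $S_0$ and $S_{d-1}$, the open disc $|x-c|<R$ contains $[0,1]$.

We regard functions as functions of $z=x-c$, so that $A_r$ refers to a disc centered at $c$. Let
$$g_a(z)=\rho_az+b_a=\rho_az+(1-\rho_a)\zeta_a,\qquad Gf=\sum_{a\ne*}\gamma_a\,f\circ g_a.$$
Each $g_a$ maps the disc $|z|\le R$ into itself. In the variable $z$, the map $S_*$ is $\omega z$ and $S_a$ is $g_a(\omega z)$. This gives the factorization
$$Tf(z)=w_*\,\big[(I+G)f\big](\omega z).$$
With $\varepsilon_k=\sum_{a\ne*}\gamma_a\rho_a^k$, the eigenvalue equation becomes
\begin{equation}\label{Eq:eigen}
(I+G)Q_k(z)=(1+\varepsilon_k)\,\omega^kQ_k(z/\omega).
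\end{equation}

\subsection{Convergence of the series}
Let $\psi(r)=\max_{a\ne*}(\rho_ar+|b_a|)$. Since $|b_a|\le(1-\rho_a)R$, we have $\psi(r)<r$ for $r>R$.

\begin{lemma}\label{Lm:monomial}
For each $r>R$, we have $\|Q_k-z^k\|_r=O(\psi(r)^k)$.
\end{lemma}
\begin{proof}
We have $\|Gz^j\|_r\le\varepsilon_0\psi(r)^j$, so $G$ is compact on $A_r$. Suppose $f\in A_r$ and $(I+G)f=0$. Differentiating $j$ times gives
$$\max_{|z|\le R}|f^{(j)}|\le\varepsilon_j\max_{|z|\le R}|f^{(j)}|.$$
As $\varepsilon_j\to0$, the function $f$ is a polynomial. But $I+G$ multiplies the leading coefficient of a polynomial of degree $j$ by $1+\varepsilon_j>0$. Hence $f=0$, and $I+G$ is invertible on $A_r$.

Define a diagonal operator by $\Delta_kz^j=(1+\varepsilon_k)\omega^{k-j}z^j$ for $j<k$, and $\Delta_kz^j=0$ for $j\ge k$. Equation (\ref{Eq:eigen}) says that
\begin{equation}\label{Eq:V}
(I+G-\Delta_k)(Q_k-z^k)=\varepsilon_kz^k-Gz^k.
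\end{equation}
The right-hand side is $-Gz^k$ with its leading term deleted, so its norm is at most $\varepsilon_0\psi(r)^k$. Now write
$$I+G-\Delta_k=(I+G)(I-\Delta_k)+G\Delta_k.$$
The operator norm of $\Delta_k$ tends to $\omega<1$. That of $G\Delta_k$ is at most
$$\varepsilon_0(1+\varepsilon_k)\max_{j<k}\omega^{k-j}\Big(\frac{\psi(r)}r\Big)^j,$$
which tends to 0. So, for large $k$, the operators in (\ref{Eq:V}) have uniformly bounded inverses.
\end{proof}

Apply the lemma to the right-hand side of (\ref{Eq:eigen}), with $r$ slightly larger than $R/\omega$. Since $\omega\psi(R/\omega)<R$ and $\varepsilon_k$ is exponentially small, there are $R'>R$ and $\eta<1$ such that
\begin{equation}\label{Eq:approx}
(I+G)Q_k(z)=z^k+O\big((\eta R)^k\big),\qquad\mbox{uniformly for }|z|\le R'.
\end{equation}

\begin{theorem}\label{Th:converge}
Suppose the widest letter is unique.
\begin{itemize}
\item[(a)] Let $r>R$. Every $f\in A_r$ satisfies $f=\sum_k\ell_k(f)Q_k$, with absolute convergence in $A_r$. The norm $\sum_k|\ell_k(f)|r^k$ is equivalent to $\|f\|_r$.
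\item[(b)] Let $f$ be analytic at all complex points at distance less than $\delta$ from $[0,1]$. If $\delta>\omega^nR$, the series (\ref{Eq:series}) converges absolutely and geometrically on $[0,1]$ to $\E[f(Z_n(x))]$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{Lm:monomial}, the operator $U$ defined by $Uz^k=Q_k$ is a compact perturbation of the identity on $A_r$. Each $\ell_k$ is continuous on $A_r$, because $[0,1]$ lies inside the disc. By Lemma~\ref{Lm:dual}, $\ell_k(Uf)$ is the $k$th Taylor coefficient of $f$. So $U$ is injective, hence invertible, and $U^{-1}f=\sum_k\ell_k(f)z^k$.

(b) For every message, $Z_n(c)\in[0,1]$ and $|Z_n(x)-Z_n(c)|\le\omega^n|x-c|$ for complex $x$. Thus $T^nf$ is analytic for $|x-c|<\delta/\omega^n$. Choose $R<r'<r<\delta/\omega^n$. Apply (a) to $T^nf\in A_r$, and use $\ell_k(T^nf)=\lambda_k^n\ell_k(f)$. Since $\|Q_k\|\le\|Q_k\|_{r'}=O(r'^k)$, the $k$th term is $O((r'/r)^k)$.
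\end{proof}

In particular, we obtain the solution of the functional equation of~\cite{MR} for the bivariate moment generating function, whenever $p\ne\frac12$.

\begin{cor}
If the widest letter is unique, then for all $n\ge0$ and all complex $u,v$,
$$\E\big[e^{uX_n+vY_n}\big]=\sum_{k=0}^\infty\frac{\lambda_k^n}{k!}\,M_k(u+v)\,(u+v)^kQ_k\Big(\frac v{u+v}\Big).$$
Here $Q_k$ is written in the variable $x$, and the last two factors are read together as a homogeneous polynomial.
\end{cor}
\begin{proof}
If $u+v\ne0$, take $f(x)=e^{(u+v)x}$. Apply part (a) to $T^nf$ with $r$ large, and evaluate at $x=v/(u+v)$. If $u+v=0$, the formula follows from $\E[(Y_n-X_n)^k]=\lambda_k^n$.
\end{proof}

\subsection{The zeros and the sharpness of the radius}
Lemma~\ref{Lm:monomial} describes $Q_k$ outside the critical circle. To show that $R$ cannot be improved, we must rule out exponential cancellation inside it.

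\begin{theorem}\label{Th:zeros}
If the widest letter is unique, then $\|Q_k\|^{1/k}\to R$. The empirical distribution of the zeros of $Q_k$ converges weakly to the uniform distribution on the circle $|x-c|=R$.
\end{theorem}
\begin{proof}
Lemma~\ref{Lm:monomial} gives $|Q_k(z)|\le R^ke^{o(k)}$ uniformly for $|z|\le R$. Suppose that $R^{-k}\|Q_k\|$ is exponentially small along a subsequence, to which we restrict $k$. In the open disc slit along the segment $0\le x\le1$, the subharmonic function $\log|Q_k|$ is bounded by the harmonic extension of its boundary bounds (the two-constants theorem~\cite{Ransford}). The harmonic measure of the slit is bounded below on compact subsets of the disc. Therefore $R^{-k}Q_k$ is exponentially small on each compact subset of $|z|<R$. By Cauchy's estimates, so is any fixed derivative.

Choose $\zeta=\pm R$ among the $\zeta_a$, let $J=\{a\ne*:\zeta_a=\zeta\}$, and put
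$$F_k(t)=\zeta^{-k}Q_k\big(\zeta(1-t)\big),$$
with $Q_k$ in the variable $z$. For $a\in J$, we have $g_a(\zeta(1-t))=\zeta(1-\rho_at)$. For the other letters $a\ne*$, the point $g_a(\zeta)$ lies in the open disc. Hence (\ref{Eq:approx}) gives $t_0\in(0,1)$ and $\eta_1<1$ such that
\begin{equation}\label{Eq:local}
F_k(t)+\sum_{a\in J}\gamma_aF_k(\rho_at)=(1-t)^k+O(\eta_1^k),
\end{equation}
uniformly for complex $|t|\le2t_0$.

The function $1+\sum_{a\in J}\gamma_a\rho_a^{s}$ is entire of exponential type, is not constant, and tends to 1 as $s\to+\infty$. It is therefore not of the form $e^{\alpha s+\beta}$, and by Hadamard's factorization theorem it has a zero $\xi$. Fix an integer $j\ge0$ with $j>\Re\,\xi$. Differentiate (\ref{Eq:local}) $j$ times, multiply by $t^{j-\xi-1}$, and integrate over $[0,t_0]$. After rescaling the variable, the left-hand side is
\begin{align*}
&\int_0^{t_0}F_k^{(j)}(t)\,t^{j-\xi-1}dt+\sum_{a\in J}\gamma_a\rho_a^\xi\int_0^{\rho_at_0}F_k^{(j)}(t)\,t^{j-\xi-1}dt\\
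&\qquad\qquad=-\sum_{a\in J}\gamma_a\rho_a^\xi\int_{\rho_at_0}^{t_0}F_k^{(j)}(t)\,t^{j-\xi-1}dt.
\end{align*}
This involves only a compact part of the open disc, so it is exponentially small. The right-hand side is
$$\frac{(-1)^jk!}{(k-j)!}\int_0^{t_0}(1-t)^{k-j}t^{j-\xi-1}dt+O(\eta_1^k)\sim(-1)^j\,\Gamma(j-\xi)\,k^\xi,$$
by the beta integral. This contradiction proves that $\|Q_k\|^{1/k}\to R$.

We turn to the zeros. By Lemma~\ref{Lm:monomial} and Rouch\'e's theorem, for each $r>R$ they all eventually lie in $|z|<r$. Let $\nu$ be a subsequential weak limit of their empirical distributions, and let $V(z)=\int\log|z-y|\,d\nu(y)$. The lemma gives $V(z)=\log|z|$ for $|z|>R$. As $V$ is subharmonic, $V\le\log R$ on $|z|\le R$.

Let $z_k$ be a point at which $\|Q_k\|$ is attained. Along a further subsequence, $z_k\to z_\infty$, with $|z_\infty|<R$. Truncating the logarithm from below, passing to the limit, and removing the truncation gives
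$$V(z_\infty)\ge\lim_k\frac1k\log|Q_k(z_k)|=\log R.$$
By the maximum principle, $V=\log R$ throughout the open disc. Thus $V$ agrees almost everywhere with $\log\max(|z|,R)$, the potential of the uniform distribution on the circle. Taking Laplacians identifies $\nu$.
\end{proof}

\begin{theorem}\label{Th:sharp}
Suppose the widest letter is unique.
\begin{itemize}
\item[(a)] For $f\in C^\infty[0,1]$, the series $\sum_k\ell_k(f)Q_k$ converges geometrically to $f$ if and only if $f$ extends analytically to a neighborhood of the disc $|x-c|\le R$.
\item[(b)] If $0<\delta<\omega^nR$, the series (\ref{Eq:series}) has unbounded terms for $f(x)=1/(c+\ii\delta-x)$. So the threshold in Theorem~\ref{Th:converge}(b) cannot be lowered for any $n$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Sufficiency follows from Theorem~\ref{Th:converge}(a) and Theorem~\ref{Th:zeros}. Conversely, geometric convergence and Theorem~\ref{Th:zeros} give $\limsup|\ell_k(f)|^{1/k}<1/R$. By Lemma~\ref{Lm:monomial}, the series then converges in $A_r$ for some $r>R$, and its sum extends $f$.

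(b) We have $\ell_k(f)=\int(c+\ii\delta-y)^{-k-1}d\mu_k(y)$. The integrand has Lipschitz constant at most $(k+1)\delta^{-k-2}$, and $\mu_\infty$ is the point mass at $c$. Lemma~\ref{Lm:coupling} gives $\ell_k(f)\sim(\ii\delta)^{-k-1}$. The $k$th root of the norm of the $k$th term therefore tends to $\omega^nR/\delta>1$.
\end{proof}

\section{Coders with tied letters}
Now suppose that at least two letters have width $\omega$. Let
$$H(t)=\frac{\sum_{a:\,p_a=\omega}w_ae^{s_at}}{\sum_{a:\,p_a=\omega}w_a}.$$
The $s_a$ are distinct, so $H$ is not a single exponential, and by Hadamard's theorem it has zeros. Let $\tau>0$ be the least modulus of a zero. For fair bits $\tau=2\pi$. If the widths and the source probabilities are both $(\frac25,\frac15,\frac25)$, then $\tau=5\pi/3$.

\begin{theorem}\label{Th:tie}
If the greatest width is tied, then
$$\limsup_{k\to\infty}\Big(\frac{\|Q_k\|}{k!}\Big)^{1/k}=\frac1\tau.$$
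For $f(x)=e^{tx}$ with $t$ real, the series (\ref{Eq:series}) is exact when $|t|<\tau\omega^{-n}$, and has unbounded terms when $|t|>\tau\omega^{-n}$. For $f(x)=1/(x_0-x)$ with any $x_0>1$, it has unbounded terms for every $n$.
\end{theorem}
\begin{proof}
The moment generating function of $\mu_\infty$ is $M(t)=\prod_{j\ge0}H(\omega^jt)$, and the least modulus of its zeros is $\tau$. Define an operator $\mathcal M$ on formal power series in $t$ by $\mathcal Mt^k=t^kM_k(t)$. It is injective, since $M_k(0)=1$. The identities $x^m=\sum_k\ell_k(x^m)Q_k(x)$ say precisely that
\begin{equation}\label{Eq:egf}
\mathcal M\Psi_x=e^{xt},\qquad\mbox{where}\quad\Psi_x(t)=\sum_kQ_k(x)\frac{t^k}{k!}.
\end{equation}
Lemma~\ref{Lm:coupling}, applied to monomials, gives $\|M_k-M\|_r=O(\theta^k)$ for each $r$. So, on $A_r$, the operator $\mathcal M$ is a compact perturbation of multiplication by $M$.

If $r<\tau$, multiplication by $M$ is invertible, and hence so is $\mathcal M$. Then $\|\Psi_x\|_r$ is bounded for $x\in[0,1]$. This shows that the upper limit is at most $1/\tau$.

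Suppose it were smaller. We could then choose $r>\tau$ such that $\Psi_x\in A_r$ for all $x\in[0,1]$ and $M$ has no zero on $|t|=r$. Multiplication by $M$ is injective on $A_r$. Its range consists of the functions vanishing, with multiplicity, at the zeros of $M$ in the disc. It is thus Fredholm of negative index, and so the range of $\mathcal M$ is a proper closed subspace. By (\ref{Eq:egf}), this subspace contains $e^{xt}$ for all $x\in[0,1]$. Differentiating in $x$ at 0 shows that it contains every monomial, a contradiction.

For $f(x)=e^{tx}$, we have $\ell_k(f)=t^kM_k(t)/k!$. If $|t|<\tau$, equation (\ref{Eq:egf}) is the required identity for $n=0$. If $|t|<\tau\omega^{-n}$, then $T^nf$ is a finite combination of such exponentials, and Lemma~\ref{Lm:dual} gives (\ref{Eq:series}). The assertions about unbounded terms follow from the value of the upper limit and the bounds
$$M_k(t)\ge e^{-|t|},\qquad\ell_k\Big(\frac1{x_0-x}\Big)\ge x_0^{-k-1}.\qedhere$$
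\end{proof}

\section{The Bernoulli coder}\label{Sec:Bernoulli}
We return to the model of~\cite{MR}, with $p\ne\frac12$. By the reflection $x\mapsto1-x$, we may assume $p<q$. Then $c=0$ and $\omega=q$. Put
$$\rho=\frac pq=e^{-h},\qquad\sigma=1+\frac{\ii\pi}h.$$
We have
$$R=\frac q{1-\rho}=\frac{q^2}{q-p},\qquad Gf(x)=\rho f(q+\rho x),\qquad\varepsilon_k=\rho^{k+1},\qquad\rho^{1-\sigma}=-1.$$
In the maximum norm on $|x|\le R$, the operator $G$ has norm $\rho<1$. So
\begin{equation}\label{Eq:u}
u_k(x):=(I+G)^{-1}x^k=\sum_{l\ge0}(-\rho)^l\big(R(1-\rho^l)+\rho^lx\big)^k.
\end{equation}

\subsection{Asymptotics for a fixed bias}
For $y>0$, let
$$\Pi(y)=\sum_{l\in\mathbb Z}(-1)^l\rho^ly\,e^{-\rho^ly}.$$
This continuous function satisfies $\Pi(\rho y)=-\Pi(y)$. It is not identically zero, because termwise integration gives $\int_\rho^1\Pi(y)y^{\sigma-2}dy=\Gamma(\sigma)$.

\begin{theorem}\label{Th:fixed}
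For the Bernoulli coder with fixed $p<\frac12$, uniformly for $x\in[0,1]$,
$$Q_k(x)=\frac{R^k}{kt}\Big(\Pi(kt)+O\Big(\frac1k\Big)\Big),\qquad t=1-\frac xR.$$
For this coder, the series in Theorem~\ref{Th:sharp}(b) diverges at every $x\in[0,1]$.
\end{theorem}
\begin{proof}
Applying $(I+G)^{-1}$ to (\ref{Eq:approx}) gives
$$R^{-k}Q_k(x)=\sum_{l\ge0}(-\rho)^l(1-\rho^lt)^k+O(\eta^k).$$
Here $0<1-1/R\le t\le1$. For $s\in[0,1]$, we have $0\le e^{-ks}-(1-s)^k\le ks^2e^{-ks}$. Replacing the powers by exponentials therefore costs at most $\sum_lk\rho^{3l}e^{-k\rho^lt}=O(k^{-2})$. Adding the terms with $l<0$ costs an exponentially small amount. This proves the formula.

The function $\Pi$ is periodic in $\log y$, and $\log(kt)$ tends to infinity with increments tending to 0. Hence $\limsup_k|\Pi(kt)|>0$, and $\limsup_k|Q_k(x)|^{1/k}=R$ at each $x\in[0,1]$. The proof of Theorem~\ref{Th:sharp}(b) now applies at that point.
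\end{proof}

\subsection{The passage to a fair coin}
The following product connects geometric and factorial growth:
$$N_k=\prod_{\nu=1}^k\frac{\nu R}{|\nu+\sigma|}=\prod_{\nu=1}^k\frac{\nu R}{\sqrt{(\nu+1)^2+\pi^2/h^2}}.$$
For fixed $p$, it is of exact order $R^k/k$. As $p\to\frac12$, we have $hR\to\frac12$, so $N_k\to k!/(2\pi)^k$ for fixed $k$. For a small bias, the factors grow like $\nu/(2\pi)$ until $\nu$ is of order $1/h$, and then level off at $R$.

\begin{lemma}\label{Lm:u}
For $j<k$, the coefficient $u_{jk}$ of $x^j$ in $u_k$ satisfies $|u_{jk}|\le2N_k/N_j$. Also, $u_{kk}=1/(1+\rho^{k+1})$.
\end{lemma}
\begin{proof}
By (\ref{Eq:u}), we have
$$u_{jk}=\binom kjR^{k-j}\sum_{l\ge0}(-1)^l\chi(l),\qquad\chi(y)=e^{-h(j+1)y}(1-e^{-hy})^{k-j}.$$
This gives $u_{kk}$. For $j<k$, extend $\chi$ continuously by 0 to $y<0$, and put $\sigma_m=1+\ii\pi m/h$. Poisson summation and the beta integral give the absolutely convergent sum
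$$u_{jk}=\frac{k!\,R^{k-j}}{j!\,h}\sum_{m\ {\rm odd}}\ \prod_{\nu=j}^k\frac1{\nu+\sigma_m},$$
over odd integers of both signs. For $\nu\ge j+2$, use $|\nu+\sigma_m|\ge|\nu+\sigma|$. With $y=h(j+1)$, we get
\begin{align*}
\frac{N_j}{N_k}|u_{jk}|&\le\frac{|j+1+\sigma|}h\sum_{m\ {\rm odd}}\frac1{|j+\sigma_m|^2}\\
&\le2\sqrt{y^2+\pi^2}\sum_{m\ {\rm odd}}\frac1{y^2+\pi^2m^2}=\sqrt{y^2+\pi^2}\ \frac{\tanh(y/2)}y.
\end{align*}
Since $\tanh(y/2)\le\min(1,y/2)$, this is at most $\sqrt{1+\pi^2/4}<2$.
\end{proof}

\begin{theorem}\label{Th:uniform}
Fix $p_{\min}\in(0,\frac12)$. There is a constant $C$ such that, for the Bernoulli coder with any $p\in[p_{\min},\frac12)$, and for all $k\ge0$,
$$C^{-1}N_k\le\|Q_k\|\le CN_k.$$
\end{theorem}
\begin{proof}
Constants $C$ depend only on $p_{\min}$. In this range $h$ is bounded, $hR=qh/(1-e^{-h})$ is bounded away from 0 and infinity, and $R\ge1+p_{\min}^2$.

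Write $Q_k=\sum_{l\le k}\alpha_lx^l$. By (\ref{Eq:eigen}),
\begin{equation}\label{Eq:Qu}
Q_k=(1+\rho^{k+1})\sum_{l=0}^kq^{k-l}\alpha_lu_l.
\end{equation}
Comparing coefficients of $x^j$, for $j<k$, gives
$$\Big(1-\frac{\lambda_k}{\lambda_j}\Big)\alpha_j=(1+\rho^{k+1})\sum_{l>j}q^{k-l}\alpha_lu_{jl}.$$
Put $y_j=|\alpha_j|N_j/N_k$ and $D_j=\sum_{l\ge j}q^{k-l}y_l$, so that $D_k=1$. Since $\lambda_k/\lambda_j\le q$, Lemma~\ref{Lm:u} yields $y_j\le(4/p)D_{j+1}$. Hence $D_j\le(1+4q^{k-j}/p)D_{j+1}$, and every $D_j$ is at most $e^{4/p^2}$. We conclude that
\begin{equation}\label{Eq:alpha}
|\alpha_j|\le CN_k/N_j,\qquad0\le j\le k.
\end{equation}
As $N_{j-1}/N_j\le1/R+C/j$, the sum $\sum_j1/N_j$ is uniformly bounded. This proves the upper bound.

For the lower bound, consider the functional
$$\Lambda(f)=\int_0^qf(x)\Big(1-\frac xR\Big)^{\sigma-1}dx=R\int_\rho^1f\big(R(1-t)\big)\,t^{\sigma-1}dt.$$
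Since $\Re\,\sigma=1$, we have $|\Lambda(f)|\le\|f\|$. The definition of $u_l$ reads
$$u_l\big(R(1-t)\big)+\rho\,u_l\big(R(1-\rho t)\big)=R^l(1-t)^l.$$
Integrate this against $t^{\sigma-1}$ over $[0,1]$, and use $\rho^{1-\sigma}=-1$, to get
$$\Lambda(u_l)=\frac R\sigma\prod_{\nu=1}^l\frac{\nu R}{\nu+\sigma}.$$
Let $\beta_j=\alpha_{k-j}(k-j)!/k!$. Then (\ref{Eq:Qu}) gives
$$\|Q_k\|\ge\frac R{|\sigma|}N_k|\Theta|,\qquad\Theta:=\sum_{j=0}^kq^j\beta_j\prod_{\nu=k-j+1}^k\frac{\nu+\sigma}R.$$
The factor $R/|\sigma|=hR/\sqrt{h^2+\pi^2}$ is bounded below. By (\ref{Eq:alpha}), the $j$th term of $\Theta$ has modulus at most $C(1-p_{\min})^j$, so limits may be taken term by term.

Suppose that $\|Q_k\|/N_k\to0$ along a sequence of pairs $(k,p)$. Then $\Theta\to0$. Also $k\to\infty$, because $N_k\le k!\,(hR/\pi)^k$ and a monic polynomial of degree $k$ has norm at least $4^{-k}$. Passing to a subsequence, we may assume that $kh\to\kappa\in[0,\infty]$. The relations $\ell_{k-j}(Q_k)=0$ give the recursion
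\begin{equation}\label{Eq:beta}
\beta_0=1,\qquad\beta_j=-\sum_{l<j}\frac{\beta_l}{(j-l)!}\int y^{j-l}\,d\mu_{k-j}(y),\quad1\le j\le k.
\end{equation}
In the source defining $\mu_{k-j}$, the odds of the bit 1 are $\rho^{k-j+1}$.

Suppose first that $\kappa=\infty$. Conditioning on the position of the first 1 shows that all moments of $\mu_{k-j}$ of positive integer order are at most $\rho^{k-j+1}/p$. For fixed $j\ge1$, (\ref{Eq:beta}) then gives $\beta_j=O(e^{-kh})$. The product in the $j$th term of $\Theta$ is $O((kh)^j)$. Hence $\Theta\to1$.

Suppose next that $\kappa<\infty$. Then $p\to\frac12$. For fixed $j$, the law $\mu_{k-j}$ converges to that of a binary fraction with independent digits, in which the odds of a 1 are $e^{-\kappa}$. Its moment generating function is
$$\widetilde M(t)=\prod_{l\ge1}\frac{1+e^{-\kappa+t/2^l}}{1+e^{-\kappa}},$$
which has no zeros in $|t|<2|\kappa+\ii\pi|$. By (\ref{Eq:beta}) and induction, $\beta_j$ tends to the coefficient of $t^j$ in $1/\widetilde M(t)$. Each factor $q(\nu+\sigma)/R$ in the $j$th term of $\Theta$ tends to $\kappa+\ii\pi$. Hence
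$$\Theta\to\frac1{\widetilde M(\kappa+\ii\pi)}\ne0.$$
Both cases contradict $\Theta\to0$.
\end{proof}

\section{Concluding remarks}
For a memoryless coder and an independent, identically distributed source of full support, the eigenvalue series is eventually exact for all real-analytic functions precisely when one letter is wider than the rest. In that case the radius $R$ and the limiting law of the zeros do not depend on the source, which is a further robustness in the spirit of~\cite{MR}. The divergence for fair bits is not robust, since it comes from the tie between the two widths. Theorem~\ref{Th:uniform} shows that a small bias stops the factorial growth of the eigenpolynomials at degrees of order $1/|q-p|$.

We have not settled the boundary case $\delta=\omega^nR$, and we have not treated coders whose widths depend on the preceding letters.

\end{document}
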